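# Approximating the Entropy of Sources with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of samples needed to approximate the entropy of a source with hidden variables. Each symbol of the source is the output of a known channel on $m$ independent hidden symbols, whose distribution on an alphabet of size $q$ is unknown. When the symbols are observed directly, about $q^\alpha$ samples are known to be necessary and sufficient for a factor-$\alpha$ approximation.

Extending an idea of Brautbar and Samorodnitsky, we attach an *effective alphabet size* to every channel. It is the number of random hidden symbols whose empirical distribution can replace the true one without losing much output entropy. Our main result is that, for every channel, this number is the sample complexity of entropy approximation, additive or multiplicative. This holds up to a slack $\delta$ in accuracy and a factor polynomial in $m$, $1/\delta$ and the logarithms of the alphabet sizes.

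The same number governs learning the source in logarithmic loss, whether or not the hidden symbols are revealed. Thus in every such model, measuring the entropy is essentially as hard as learning the distribution.

We also show that for memoryless channels the exponent of the sample complexity is a channel capacity. For Bayesian networks with hidden nodes and in-degree $d$, the maximum-likelihood estimator attains the optimal exponent $d+\alpha$.

## 1 Introduction

### 1.1 Background

**Sources with hidden variables**

A *model* is a channel $K$ from $[q]^m$ to a finite alphabet $\mathcal A$, where $q,|\mathcal A|\ge2$. A distribution $\mu$ on $[q]$ turns the model into a memoryless source. To produce a symbol $X$, draw hidden symbols $W_1,\dots,W_m$ independently from $\mu$ and pass them through $K$. We write $P_\mu$ for the distribution of $X$ and $h(\mu)=H(P_\mu)$ for its entropy.

Using a single $\mu$ is no restriction. To describe $m$ independent variables with different unknown distributions, take the hidden alphabet to be $[q]^m$ and let the channel read only the $i$-th coordinate of $W_i$.

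Logarithms are to base 2, $\|\cdot\|$ is total variation distance, and $H_b$ is the binary entropy function. We set $\ell=\log|\mathcal A|$.

**The setting**

The channel $K$ is known and $\mu$ is not. We see $n$ independent symbols of the source. In the *revealed* version of the problem we also see the hidden symbols behind each of them. We count samples only, and make no claim about running time.

**Motivation**

Mixtures of known components, sums of independent variables and noisy measurements all have this form. The hidden distribution often cannot be recovered from any amount of data, and the size of neither alphabet tells us how hard it is to estimate the entropy.

**Example 1.1:** The motivating source in [4] is a neural response, recorded as a string of $k$ bits. Suppose that the recording flips each bit independently with probability $p$. Both alphabets have $2^k$ symbols, but the noise should make the entropy of the recording easier to estimate. We will find out by how much. ∎

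### 1.2 Approximation of entropy

**Definition 1.2:** Let $0<\alpha\le1$ and $\epsilon\ge0$. An *$(\alpha,\epsilon)$-estimator* outputs a number $\hat H$ such that, for every $\mu$, with probability at least $2/3$,
$$\alpha h(\mu)-\epsilon\le\hat H\le h(\mu).$$
An *$(\alpha,\epsilon)$-learner* outputs a distribution $Q$ on $\mathcal A$ such that, for every $\mu$,
$$\alpha\cdot\mathbf E\sum_xP_\mu(x)\log\frac1{Q(x)}\le h(\mu)+\epsilon .$$
Both may be randomized. ∎

The case $\epsilon=0$ is factor-$\alpha$ approximation, and $\alpha=1$ is additive approximation. A $(1,\epsilon)$-learner has expected Kullback–Leibler error at most $\epsilon$. An estimator only reports how far the source can be compressed, while a learner must supply the code.

We list the closest known results by the type of source.

1. *Nothing is hidden, additive error.* For constant error, estimation takes $\Theta(q/\log q)$ samples [14, 18, 20], against $\Theta(q)$ for learning. In the worst case, an optimal estimator with $n$ samples behaves like the empirical entropy with $n\log n$ samples [14].

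2. *Nothing is hidden, multiplicative error.* Batu, Dasgupta, Kumar and Rubinfeld [2] obtain factor $\alpha$ from about $q^\alpha$ samples if the entropy is not too small. P. Valiant [19] proved a lower bound of $q^{\alpha-o(1)}$.

3. *Concentrated distributions.* Brautbar and Samorodnitsky [4] show that for $\alpha\le1/2$ one may replace $q$ by $2^{H_2(P)/H(P)}$, where $H_2(P)=\sum_ap_a\log^2(1/p_a)$. They call this the effective alphabet size of $P$, and show that it controls the convergence of the empirical entropy. See [5] for later bounds in terms of such moments.

4. *Particular structured sources.* For rapidly mixing reversible Markov chains on $q$ states, estimating the entropy rate takes $\Theta(q^2/\log q)$ samples [10]. For hidden Markov chains with two states it takes linearly many samples in the alphabet size, as learning does [13]. For a vector observed in Gaussian noise, [8] gives upper and lower bounds exponential in the dimension, with different exponents.

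We know of no earlier result that determines the sample complexity for a general model.

### 1.3 Our results

In [4] the effective alphabet size is defined by a formula, and the convergence of the empirical entropy is a consequence. We take this consequence as the definition. Let $\hat\mu_D$ be the empirical distribution of $D$ independent draws from $\mu$, and let
$$h_D(\mu)=\mathbf E\,h(\hat\mu_D).$$
This is the entropy that remains when the hidden alphabet is cut down to $D$ random symbols.

**Definition 1.3:** For $\epsilon>0$, the *effective alphabet size* $q_{ef}(\alpha,\epsilon)$ of a model is the least positive integer $D_0$ such that
$$h_D(\mu)\ge\alpha h(\mu)-\epsilon\qquad\text{for all $\mu$ and all }D\ge D_0 .\qquad∎$$

For a slack parameter $0<\delta\le1/2$, set
$$L=\frac{m\cdot\log q\cdot\log|\mathcal A|}{\delta}.$$
Note that $L\ge2$. All exponents written as $L^{O(1)}$ are absolute constants.

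**Proposition 1.4:** *Every model satisfies $q_{ef}(\alpha,\delta)\le L^{O(1)}q^\alpha$.*

The following is our main result.

**Theorem 1.5:** *There is an absolute constant $c$ with the following property. Take any model and any one of four tasks: estimation or learning, from ordinary or from revealed samples. Let $n(\alpha,\epsilon)\ge1$ be the number of samples that the task requires. Then for all $0<\alpha\le1$, $0<\delta\le1/2$ and $\epsilon\ge\delta$,*
$$L^{-c}\,n(\alpha,\epsilon+\delta)\ \le\ q_{ef}(\alpha,\epsilon)\ \le\ L^{c}\,n(\alpha,\epsilon-\delta).$$

Nothing is assumed about the channel. The factor $\alpha$ is the same on both sides, and $\epsilon$ changes only by the slack. Comparing the easiest task with the hardest gives the following statement.

**Corollary 1.6:** *If a model has an $(\alpha,\epsilon)$-estimator that uses $n$ revealed samples, then it has an $(\alpha,\epsilon+2\delta)$-learner that uses $L^{2c}n$ ordinary samples.*

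Theorem 1.5 reduces questions of sample complexity to the study of $h_D$. We carry this out for memoryless channels.

**Theorem 1.7:**

1. *Fix a discrete memoryless channel with $m\ge1$ senders. Let $C$ be the largest capacity available to one sender when the other inputs are frozen to fixed letters, and assume $C>0$. The senders independently choose strings of length $k$ from arbitrary unknown distributions. For fixed $\epsilon>0$, estimating the entropy of the output string within $\epsilon$ has sample complexity $2^{Ck+O(\sqrt k\log k)}$.*

2. *In example 1.1, fix $0<p<1/2$ and $H_b(p)<\alpha<1$. Factor-$\alpha$ approximation has sample complexity $2^{(\alpha-H_b(p))k+O(\sqrt k)}$.*

A Bayesian network has one unknown distribution for each row of each conditional probability table, and a sample uses only a few of these rows. An overhead polynomial in the number of rows would be too large here. Section 3 treats such sources directly, by analysing the maximum-likelihood estimator. The next theorem is a special case.

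**Theorem 1.8:** *Fix $d\ge1$ and $0<\alpha<1$. Consider Bayesian networks on $m$ nodes with values in $[q]$ and in-degree at most $d$. The graph and the tables are unknown, and only a given subset of the nodes is observed. Assume that the observed nodes have joint entropy at least $m$. Then*
$$O\left(q^{d+\alpha}\log^6q+\log m\cdot\log q\right)$$
*samples suffice for a factor-$\alpha$ approximation of this entropy. For $m=\lfloor d\log q\rfloor$, at least $q^{d+\alpha}/\log^{O(1)}q$ samples are necessary, even if all nodes are observed.*

A single table has $q^{d+1}$ entries, so most entries are never used in a sample of this size.

**Methods and credit.** The main new step is proposition 2.1, which obtains a learner from a bound on $h_D$. It uses the conditioning argument known from correlation rounding and finite de Finetti theorems [3, 16], Marton's sequential coupling [15], and standard minimax arguments for logarithmic loss [11, 21]. Treating a short hidden sample as a description of the source is in the spirit of [1]. The lower bound uses the moment-matching technique of [17, 18, 19, 20], with labels drawn from an arbitrary distribution. For $m=1$, the difference $h-h_D$ is the quantity studied in channel resolvability [9, 12], and proposition 2.5 adapts a standard estimate from that subject.

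### 1.4 Discussion

Corollary 1.6 is false for arbitrary families of distributions. If $P$ is known to be uniform on an unknown subset of $[q]$, counting collisions gives its entropy within a small constant from $O(\sqrt q)$ samples, while learning takes $\Omega(q)$. In our models the hidden distribution is unrestricted, and this freedom can be used to mask the collisions. Theorem 1.5 shows that no other shortcut exists, whatever the channel.

The characterization holds model by model, but it is a worst case over $\mu$. We have not optimized $c$, so the theorem is informative when $q_{ef}$ is much larger than $L$. For Bayesian networks we determine the worst case over graphs, and leave open a characterization for each graph.

## 2 Effective alphabet size and entropy approximation

Theorem 1.5 is proved by a cycle of three implications.

**Proposition 2.1:** *For $\epsilon>0$ there is an $(\alpha,\epsilon+\delta)$-learner that uses $L^{O(1)}q_{ef}(\alpha,\epsilon)$ ordinary samples.*

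**Proposition 2.2:** *An $(\alpha,\epsilon)$-learner that uses $n\ge1$ samples gives an $(\alpha,\epsilon+\delta)$-estimator that uses $L^{O(1)}n$ samples of the same kind.*

**Proposition 2.3:** *Let $\epsilon\ge\delta$. If some $(\alpha,\epsilon-\delta)$-estimator uses $n\ge1$ revealed samples, then $q_{ef}(\alpha,\epsilon)\le L^{O(1)}n$.*

The proofs are in the Appendix.

**Proof of theorem 1.5**

We apply the propositions with slack $\delta/2$, which only doubles $L$. Propositions 2.1 and 2.2 give the left inequality for ordinary samples, and hence also for revealed ones.

For the right inequality, take a solution of any of the four tasks with parameters $(\alpha,\epsilon-\delta)$ and $n$ samples. Using proposition 2.2 if necessary, we obtain an $(\alpha,\epsilon-\delta/2)$-estimator with $L^{O(1)}n$ revealed samples. Now apply proposition 2.3. ∎

Proposition 2.3 rests on the following lemma, which we also need in section 3. It says that a small perturbation of any distribution is indistinguishable from a weighted sample of it.

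**Lemma 2.4:** *Let $0<\gamma,\xi\le1/4$, $n\ge1$ and $D\ge c_0n\gamma^{-3}\log^3\frac n{\gamma\xi}$, where $c_0$ is an absolute constant. For every distribution $\mu$ on $[q]$ there are random distributions $\mu^+$ and $\mu^-$ with these properties.*

1. *Always $\mu^+\ge(1-\gamma)\mu$.*
2. *$\mu^-$ places weights $w_1,\dots,w_D\le\gamma$ on points $v_1,\dots,v_D$. The points are independent draws from $\mu$, independent of the weights.*
3. *The law of $n$ draws from $\mu^+$ and the law of $n$ draws from $\mu^-$, each averaged over the random distribution, are at distance at most $\xi$.*

To apply theorem 1.5 we need a way to bound $h_D$ from below. Let $W_{-i}$ denote all hidden symbols except $W_i$, and let
$$\iota_i=\log\frac{K(X\mid W_1,\dots,W_m)}{P_\mu(X\mid W_{-i})}.$$

**Proposition 2.5:** *For $D\ge m$ and $D'=\lfloor D/m\rfloor$,*
$$h(\mu)-h_D(\mu)\le\sum_{i=1}^m\mathbf E\log\left(1+\frac{2^{\iota_i}}{D'}\right)+\frac{3\ell(m-1)}{\sqrt D}.$$

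When nothing is hidden, $\iota_1=\log(1/P_\mu(X))$. This is the variable whose moments define the parameter of [4]. The lemma and the proposition are also proved in the Appendix.

## 3 The maximum-likelihood estimator

**Sources built from tables**

**Definition 3.1:** A *table source* consists of $R$ independent variables with distributions $\mu_1,\dots,\mu_R$ on $[q]$, and a decision tree $f$. The tree adaptively reads at most $m\le R$ distinct variables. Each leaf carries a distribution on $\mathcal A$, from which the output is drawn. We write $P_{f,\mu}$ for the distribution of the output. ∎

Let $\mathcal F$ be a known finite family of such trees. For a sample $X_1,\dots,X_n$, define
$$H_{MLE}=\min_{f\in\mathcal F,\ \mu}\ \frac1n\sum_{j=1}^n\log\frac1{P_{f,\mu}(X_j)}.$$
If there is one variable and the tree outputs it, this is the empirical entropy.

**Theorem 3.2:** *Let $0<\alpha\le1$ and $0<\eta\le1/2$. Let $P$ be a table source whose tree is in $\mathcal F$. If*
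$$n\ge c_1\left(\frac{Rq^\alpha\log^2(q/\eta)}{\eta^4m}+\frac{\log|\mathcal F|}{\eta m}+\frac{\ell^2}{\eta^2m^2}\right)$$
*for a large absolute constant $c_1$, then with probability at least $2/3$*
$$\alpha H(P)-\eta m\le H_{MLE}\le H(P)+\eta m .$$

**Proof:** We replace the fitted source by one with a short description. Set
$$\Lambda=\log\frac q\eta,\qquad B=\left\lceil\frac2{\eta^2}\Big(\frac q\eta\Big)^\alpha\ln\frac\Lambda\eta\right\rceil .$$
Given $\mu_1,\dots,\mu_R$, let $\hat\mu_i$ be the empirical distribution of $B$ draws from $\mu_i$, independently for different $i$. Let $\tilde\mu_i=(1-\eta)\hat\mu_i+\eta U$, where $U$ is uniform on $[q]$.

**Proposition 3.3:** *For every table source and every $x$ with $P_{f,\mu}(x)>0$,*
$$\alpha\cdot\mathbf E\log\frac1{P_{f,\tilde\mu}(x)}\le\log\frac1{P_{f,\mu}(x)}+5\eta m .$$

This is proved in the Appendix. Let $\mathcal S$ be the set of all distributions $P_{f,\tilde\mu}$ that can arise. It does not depend on the sample, and $|\mathcal S|\le|\mathcal F|q^{RB}$. Since $B=O(q^\alpha\eta^{-3}\Lambda)$, we have $\log(10|\mathcal S|)\le\eta mn$.

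Apply the proposition to the minimizer in the definition of $H_{MLE}$, and average over $x=X_1,\dots,X_n$. For every sample we find some $\tilde P\in\mathcal S$ with
$$\frac\alpha n\sum_j\log\frac1{\tilde P(X_j)}\le H_{MLE}+5\eta m.\tag{1}$$

Let $\bar H=\frac1n\sum_j\log(1/P(X_j))$. We have $\Pr[\log(1/P(X))>\ell+t]\le2^{-t}$, so each term has variance $O(\ell^2)$. Hence $|\bar H-H(P)|\le\eta m$ with probability at least $0.9$. By Markov's inequality and a union bound, with probability at least $0.9$ every $\tilde P\in\mathcal S$ satisfies
$$\prod_j\tilde P(X_j)\le10|\mathcal S|\prod_jP(X_j).$$
When both events hold, the left side of (1) is at least $\alpha(H(P)-2\eta m)$. Therefore
$$\alpha H(P)-7\eta m\le H_{MLE}\le\bar H\le H(P)+\eta m .$$
Replacing $\eta$ by $\eta/7$ completes the proof. ∎

**Proof of proposition 1.4**

Every source in a model is a table source with $R=m$ and a fixed tree. Take $\eta=\delta/(4m)$. Then $H_{MLE}-\eta m$ is an $(\alpha,\delta/2)$-estimator that uses $L^{O(1)}q^\alpha$ samples. Apply proposition 2.3 with slack $\delta/2$. ∎

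**Proof of theorem 1.8**

*Upper bound.* Introduce one variable for each node and each configuration of its parents. Generating the nodes in topological order is a decision tree of depth $m$. We may take $R=mq^d$, $|\mathcal F|\le(m+1)^{dm}$ and $\ell\le m\log q$.

Let $\eta=\min\{1/\log q,(1-\alpha)/2\}$, and apply theorem 3.2 with $\alpha+2\eta$ in place of $\alpha$. Since $H(P)\ge m$, the number $H_{MLE}-\eta m$ lies between $\alpha H(P)$ and $H(P)$. Since $q^{2\eta}\le4$, the sample size is as stated.

*Lower bound.* Let $q$ be large. Take $d$ independent uniform root nodes, and let each of the other $m-d$ nodes have all the roots as parents. Apply lemma 2.4 to the uniform distribution, with
$$\gamma=\frac1{\log q},\qquad \xi=\frac1{10mq^d},\qquad D=\left\lfloor \frac{q^\alpha}{16}\right\rfloor .$$
It allows $n'=q^\alpha/\log^{O(1)}q$ draws. In one random network let all rows of the non-root tables be independent copies of $\mu^+$. In the other let them be copies of $\mu^-$.

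By concavity of entropy, the first network always has entropy at least $m(\log q-1)$. The second has entropy at least $d\log q\ge m$ and at most
$$d\log q+m\log D\le m(\alpha\log q-2)<\alpha m(\log q-1).$$
A factor-$\alpha$ estimator therefore tells the networks apart with probability at least $2/3$.

To generate samples, draw $n'$ values in advance from every row. The resulting arrays for the two networks have laws at distance at most $1/10$. Among $\lfloor n'q^d/2\rfloor$ samples, no configuration of the roots occurs more than $n'$ times, except with probability $q^de^{-\Omega(n')}=o(1)$. So the two laws of the sample are at distance at most $1/10+o(1)$, and this many samples do not suffice. ∎

**Grammars**

Theorem 3.2 also covers probabilistic context-free grammars in Chomsky normal form. Suppose there are $s$ nonterminals and at most $s^2$ terminals, all sentences have length at most $k$, and the entropy is at least 1. Use one variable for each pair consisting of a derivation step and a nonterminal. Then $m=2k-1$, $R=ms$ and $q=2s^2$. A derivation that is unfinished after $m$ steps outputs a special symbol.

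Argue as in the upper bound above, with $\eta$ divided by $m$ and with $\alpha+2\eta m$ in place of $\alpha$. For fixed $\alpha<1$, this gives a factor-$\alpha$ approximation from $s^{1+2\alpha}\,\mathrm{poly}(k,\log s)$ sentences, although the grammar has order $s^3$ parameters.

## 4 Entropy approximation through a noisy channel

Here we prove theorem 1.7. In both parts $\delta$ is a constant and $L=O(k^2)$, so the factor $L^c$ is absorbed by the error term in the exponent.

**Proof of the first part**

Freeze all senders but one to constant strings that attain $C$. Let the remaining sender use independent letters from a capacity-achieving distribution. Writing $W$ for all the inputs, we have $h(\mu)=Ck+H(X\mid W)$. Under $\hat\mu_D$ the channel has at most $D$ possible inputs, so $h_D(\mu)\le\log D+H(X\mid W)$. Hence $q_{ef}(1,\epsilon')\ge2^{Ck-\epsilon'}$ for every $\epsilon'>0$.

For the upper bound, take any $\mu$, fix $i$, and condition on $W_{-i}$. Sender $i$ now faces a product of $k$ channels, taken from a fixed finite set and each of capacity at most $C$. We use the following standard fact [7, Theorem 4.5.1]: for every input letter, the divergence of its output distribution from the capacity-achieving output distribution is at most the capacity.

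Let $Q$ be the product of the $k$ capacity-achieving output distributions, and write
$$\iota_i=\log\frac{K(X\mid W)}{Q(X)}+\log\frac{Q(X)}{P_\mu(X\mid W_{-i})}.$$
Given $W$, the first term is a sum of $k$ independent bounded variables with total mean at most $Ck$. The second term exceeds $t$ with probability at most $2^{-t}$. By Hoeffding's inequality,
$$\Pr[\iota_i>Ck+2t]\le e^{-\Omega(t^2/k)}+2^{-t}.$$

Let $u=\sqrt k\log k$, and suppose $\log D'\ge Ck+u$. The event $\iota_i\le Ck+u/2$ contributes $O(2^{-u/2})$ to $\mathbf E\log(1+2^{\iota_i}/D')$. On its complement, use $\log(1+2^y)\le1+y_+$. By the tail bound this contributes $o(1)$.

So the right side of proposition 2.5 is $o(1)$, uniformly in $\mu$. For every fixed $\epsilon'>0$ we get $q_{ef}(1,\epsilon')\le2^{Ck+O(u)}$. Theorem 1.5 completes the proof. ∎

**Proof of the second part**

For uniform $\mu$ we have $h(\mu)=k$ and $h_D(\mu)\le\log D+kH_b(p)$. Hence
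$$\log q_{ef}(\alpha,1/2)\ge(\alpha-H_b(p))k-1/2 .$$
The lower bound follows from theorem 1.5 with $\epsilon=\delta=1/2$.

For the upper bound, let $\alpha\le\alpha'\le1$ and $\log D\ge(\alpha'-H_b(p))k$. Put $Y=\log(1/P_\mu(X))$. The variable $\log(1/K(X\mid W))$ has mean $kH_b(p)$ and variance $O(k)$. So proposition 2.5 gives
$$h(\mu)-h_D(\mu)\le\mathbf E(Y-\alpha'k)_++O(\sqrt k).$$
Now $(Y-\alpha'k)_+\le(1-\alpha')Y+(Y-k)_+$, and $\mathbf E(Y-k)_+\le\log e$. Therefore $h_D(\mu)\ge\alpha'h(\mu)-O(\sqrt k)$.

Theorem 1.5 gives an $(\alpha',O(\sqrt k))$-estimator that uses $k^{O(1)}2^{(\alpha'-H_b(p))k}$ samples. Since $h(\mu)\ge kH_b(p)$ for all $\mu$, a suitable $\alpha'=\alpha+O(1/\sqrt k)$ makes it a factor-$\alpha$ estimator. ∎

## 5 Appendix

### 5.1 Proof of proposition 2.1

We begin with two elementary estimates.

**Lemma 5.1:**

1. *Distributions on $\mathcal A$ satisfy $|H(P)-H(P')|\le3\ell\sqrt{\|P-P'\|}$. Consequently $|h(\mu)-h(\mu')|\le3\ell\sqrt{m\|\mu-\mu'\|}$.*
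2. *$h_D(\mu)\le h(\mu)+3\ell m/\sqrt D$.*

**Proof:** Let $t=\|P-P'\|$. Fano's inequality, applied to an optimal coupling, gives
$$|H(P)-H(P')|\le t\ell+H_b(t)\le t\ell+2\sqrt t\le3\ell\sqrt t .$$
Also $\|P_\mu-P_{\mu'}\|\le m\|\mu-\mu'\|$. This proves the first claim.

To sample from $\mathbf EP_{\hat\mu_D}$, choose $m$ uniform positions in a list of $D$ draws from $\mu$. If the positions are distinct, the chosen symbols are independent draws from $\mu$. So $\|\mathbf EP_{\hat\mu_D}-P_\mu\|\le m^2/D$. The second claim follows from the first and from concavity of entropy. ∎

Since $\mathbf E\|\hat\mu_D-\mu\|\le\sqrt{q/D}$, the first claim shows that $q_{ef}$ is finite, and that
$$q_{ef}(\alpha,\epsilon)\le L^{O(1)}q\qquad\text{for }\epsilon\ge\delta.\tag{2}$$

Now set
$$D=\max\left\{q_{ef}(\alpha,\epsilon),\left\lceil\Big(\frac{12\ell m}\delta\Big)^2\right\rceil\right\},\qquad\theta=\Big(\frac\delta{12\ell m}\Big)^4,\qquad J=\left\lceil\frac{\log q}\theta\right\rceil .$$

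**Lemma 5.2:** *Let $\mu$ be drawn from any finitely supported prior. Given $\mu$, let $Z_1,Z_2,\dots$ be independent draws from $\mu$, and let $X$ be an independent draw from $P_\mu$. There is a $t\le JD$ such that*
$$\alpha H(X\mid Z_1,\dots,Z_t)\le\mathbf Eh(\mu)+\epsilon+\tfrac34\delta .$$

We deduce the proposition first. Let $n=\lceil4(JD\log q+1)/\delta\rceil$, which is at most $L^{O(1)}q_{ef}(\alpha,\epsilon)$. For any prior, a sample $X_1,\dots,X_n$ of the source satisfies
$$H(X_1,\dots,X_n)\le t\log q+nH(X\mid Z_1,\dots,Z_t).$$
By lemma 5.2,
$$\frac\alpha n\big(H(X_1,\dots,X_n)+1\big)\le\mathbf Eh(\mu)+\epsilon+\delta.\tag{3}$$

Let $\mathcal C$ be the set of distributions $\Pi$ on $\mathcal A^n$ that give every point mass at least $\frac12|\mathcal A|^{-n}$. Define
$$g(\Pi,\mu)=\frac\alpha n\,\mathbf E_\mu\log\frac1{\Pi(X_1,\dots,X_n)}-h(\mu).$$
For a given prior, let $\Pi$ be the average of the law of $(X_1,\dots,X_n)$ and the uniform distribution. By (3), the prior average of $g(\Pi,\mu)$ is at most $\epsilon+\delta$.

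The set $\mathcal C$ is compact and convex. The prior average of $g$ is continuous and convex in $\Pi$, and affine in the prior. Under these conditions the minimum over $\Pi$ and the supremum over priors can be exchanged [6]. Hence a single $\Pi\in\mathcal C$ has $g(\Pi,\mu)\le\epsilon+\delta$ for all $\mu$.

The learner outputs
$$Q=\frac1n\sum_{j=0}^{n-1}\Pi(X_{j+1}=\cdot\mid X_1,\dots,X_j).$$
By convexity and the chain rule, its expected loss is at most $\frac1n\mathbf E_\mu\log(1/\Pi(X_1,\dots,X_n))$. This proves the proposition. ∎

**Proof:** (of lemma 5.2) The idea is to apply definition 1.3 to the posterior mean of $\mu$. This mean may be far from $\mu$, but we will see that the two have nearly the same $h_D$ on average.

Let $e_t=H(Z_{t+1}\mid Z_1,\dots,Z_t)$. By exchangeability, $\log q\ge e_0\ge e_1\ge\dots\ge0$. So some $t\in\{0,D,\dots,(J-1)D\}$ has $e_t-e_{t+D}\le\theta$. Put $F=(Z_1,\dots,Z_t)$ and $\bar\mu=\mathbf E[\mu\mid F]$.

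For $1\le j\le D$, let $\rho_j$ be the conditional law of $Z_{t+j}$ given $Z_1,\dots,Z_{t+j-1}$. Its law given $F$ alone is $\bar\mu$. Therefore
$$\mathbf E\,\mathrm{KL}(\rho_j\,\|\,\bar\mu)=e_t-e_{t+j-1}\le\theta,$$
and Pinsker's inequality gives $\mathbf E\|\rho_j-\bar\mu\|\le\sqrt\theta$.

Given $F$, generate pairs $(Z_{t+j},V_j)$ for $j=1,\dots,D$ in turn, each from an optimal coupling of $\rho_j$ and $\bar\mu$. The sequence $Z$ has its original law. Given $F$, the $V_j$ are independent draws from $\bar\mu$. Moreover, $\Pr[Z_{t+j}\ne V_j]\le\sqrt\theta$ for each $j$.

We use this coupling twice, together with lemma 5.1, Jensen's inequality, and the bound $3\ell\sqrt m\,\theta^{1/4}\le\delta/4$.

First, pass the first $m\le D$ terms of the two sequences through $K$. Given $F$, one output has the conditional law of $X$, and the other has law $P_{\bar\mu}$. The expected distance between these laws is at most $m\sqrt\theta$. Hence
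$$H(X\mid F)\le\mathbf Eh(\bar\mu)+\delta/4.\tag{4}$$

Second, the empirical distributions of $Z_{t+1},\dots,Z_{t+D}$ and of $V_1,\dots,V_D$ are at expected distance at most $\sqrt\theta$. The expected values of $h$ at these distributions are $\mathbf Eh_D(\mu)$ and $\mathbf Eh_D(\bar\mu)$. Hence
$$\mathbf Eh_D(\bar\mu)\le\mathbf Eh_D(\mu)+\delta/4\le\mathbf Eh(\mu)+\delta/2,\tag{5}$$
where the last step is the second claim of lemma 5.1.

Finally, $D\ge q_{ef}(\alpha,\epsilon)$ gives $\alpha h(\bar\mu)\le h_D(\bar\mu)+\epsilon$ for every value of $F$. Combining this with (4) and (5) proves the lemma. ∎

### 5.2 Proof of proposition 2.2

Run the learner, and mix its output with the uniform distribution on $\mathcal A$, giving the latter weight $\delta/8$. Call the result $Q'$. For a fresh symbol $X$, let $Y=\log(1/Q'(X))$. Then
$$0\le Y\le\ell+\log(8/\delta),\qquad\mathbf EY\ge h(\mu),\qquad\alpha\,\mathbf EY\le h(\mu)+\epsilon+\delta/4 .$$
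By Chebyshev's inequality, the average $\bar Y$ of $L^{O(1)}$ independent repetitions is within $\delta/4$ of $\mathbf EY$ with probability at least $2/3$. In that event, $\hat H=\alpha\bar Y-\epsilon-\delta/2$ lies between $\alpha h(\mu)-\epsilon-\delta$ and $h(\mu)$. ∎

### 5.3 Proof of proposition 2.3

We need one more lemma. It shows that unequal weights retain hardly more entropy than equal ones.

**Lemma 5.3:** *If $\mu^-$ has property 2 of lemma 2.4, then $\mathbf Eh(\mu^-)\le h_D(\mu)+3\ell m\sqrt\gamma$.*

We prove the proposition first, and then lemmas 5.3 and 2.4. By (2) we may assume $n\le q$. Set
$$\gamma=\Big(\frac\delta{12\ell m}\Big)^2,\qquad\xi=\frac\delta{20\ell}.$$
A revealed sample can be simulated from $m$ draws from $\mu$. Taking a median of independent runs, we get an estimator $\hat H$ that fails with probability at most $\xi$ and uses $n'=O(nm\log(1/\xi))$ draws.

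Let $D\ge c_0n'\gamma^{-3}\log^3\frac{n'}{\gamma\xi}$. This threshold is $L^{O(1)}n$, since $\log n\le\log q$. Fix any $\mu$, and take $\mu^\pm$ from lemma 2.4 for $n'$ draws.

By lemma 5.3, $\mathbf Eh(\mu^-)\le h_D(\mu)+\delta/4$. Since entropies lie in $[0,\ell]$, Markov's inequality gives
$$\Pr\big[h(\mu^-)\le h_D(\mu)+\delta/2\big]\ge\frac{\delta/4}{\ell+\delta/2}\ge4\xi .$$
So on draws from $\mu^-$, the event $\hat H\le h_D(\mu)+\delta/2$ has probability at least $3\xi$. By property 3, it has probability at least $2\xi$ on draws from $\mu^+$.

On the other hand, $\|\mu^+-\mu\|\le\gamma$, so $h(\mu^+)\ge h(\mu)-\delta/4$. On draws from $\mu^+$ we therefore have $\hat H\ge\alpha h(\mu)-\epsilon+3\delta/4$ with probability at least $1-\xi$.

These two events must intersect. Hence $h_D(\mu)\ge\alpha h(\mu)-\epsilon$, for every $\mu$ and every $D$ above the threshold. ∎

**Proof:** (of lemma 5.3) Permuting the weights uniformly at random does not change the law of $\mu^-$. Fix the points and the weights, and average $P_{\mu^-}$ over the permutation.

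The $m$ positions drawn according to the permuted weights are distinct, except with probability at most $\binom m2\gamma$. Given that they are distinct, they form a uniform tuple of distinct positions. The same is true for equal weights, since $1/D\le\gamma$.

So the average of $P_{\mu^-}$ is within $m^2\gamma$ of $P_{\hat\mu_D}$, where $\hat\mu_D$ is the empirical distribution of the points. Apply concavity of entropy and lemma 5.1, and take expectations. ∎

**Proof:** (of lemma 2.4) For a large absolute constant $c_2$, set
$$A=c_2n\gamma^{-2}\log\frac1\xi,\qquad r=\left\lceil c_2\log\frac A\xi\right\rceil,\qquad a=\frac\gamma{14r^2}.$$
If $c_0$ is large enough, then $D\ge2A/a$.

*Two measures with equal moments.* Take the nodes $y_0=a$ and $y_j=j^2/r^2$ for $1\le j\le r$. By Lagrange interpolation, every polynomial $\phi$ of degree at most $r$ satisfies
$$\phi(0)=\sum_{j=0}^rb_j\phi(y_j),\qquad b_j=\prod_{i\ne j}\frac{y_i}{y_i-y_j}.$$
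Here $b_0>0$, and for $j\ge1$,
$$|b_j|=\frac a{y_j-a}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac{4ar^2}{j^2}.$$
So the negative coefficients have total absolute value $s\le7ar^2=\gamma/2$. Move them to the left side of the identity and divide by $1+s$.

This gives probability measures $\nu^+$ on the left and $\nu^-$ on the right, with equal moments up to order $r$. The measure $\nu^+$ has mass at least $1-\gamma/2$ at zero. The rest of $\nu^+$, and all of $\nu^-$, lies in $[a,1]$.

*The random distributions.* For $\nu=\nu^\pm$, let $x_1,\dots,x_N$ be the points of a Poisson process on $[a,1]$ with intensity $A\,\nu(dx)/x$. Let $v_1,v_2,\dots$ be independent draws from $\mu$. Define a measure on $[q]$ by
$$G(v)=A\,\nu(\{0\})\,\mu(v)+\sum_{j\le N:\ v_j=v}x_j .$$
Its total mass $|G|$ has mean $A$, and is a constant plus a compound Poisson variable with jumps at most 1. The number $N$ is Poisson with mean at most $A/a$. By Bernstein's inequality, with probability at least $1-\xi/8$,
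$$\big||G|-A\big|\le\gamma A/2\qquad\text{and}\qquad N\le D .$$

On this event let $\mu^\pm=G/|G|$. Otherwise let $\mu^+=\mu$, and let $\mu^-$ give equal weights to $v_1,\dots,v_D$. The event does not depend on the $v_j$.

Property 1 holds because $(1-\gamma/2)/(1+\gamma/2)\ge1-\gamma$. Property 2 holds, after padding with zero weights, because every weight is at most $2/A\le\gamma$.

*Indistinguishability.* Consider a Poisson sample with intensity $G$. Each point $x_j$ contributes a cluster of $\mathrm{Poisson}(x_j)$ copies of $v_j$. The first term of $G$ contributes clusters of size one. Averaged over $G$, the numbers of clusters of sizes $i=1,2,\dots$ are independent Poisson variables with means
$$\lambda_i^\pm=\frac A{i!}\int_{[0,1]}x^{i-1}e^{-x}\,\nu^\pm(dx),$$
where $0^0=1$. In both cases the clusters carry independent labels drawn from $\mu$.

So the laws of the two Poisson samples are at distance at most $\sum_i|\lambda_i^+-\lambda_i^-|$. Expanding $e^{-x}$ and using the equality of moments,
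$$\sum_i|\lambda_i^+-\lambda_i^-|\le A\sum_{i+j\ge r+2}\frac1{i!\,j!}=A\sum_{u\ge r+2}\frac{2^u}{u!}\le\frac\xi2 .$$

Listed in random order, the Poisson sample consists of $\mathrm{Poisson}(|G|)$ independent draws from $G/|G|$. When $|G|\ge A/2$, it has at least $n$ elements, except with probability $\xi/8$. Thus in each case its first $n$ elements simulate $n$ draws from $\mu^\pm$ with error at most $\xi/4$. The total distance is at most $\xi$. ∎

### 5.4 Proof of proposition 2.5

Take a list of $D$ draws from $\mu$, and choose at random $m$ disjoint sublists $S_1,\dots,S_m$ of length $D'$. Let $W_i$ be a uniform entry of $S_i$, and let $X$ be the output of the channel. The sublists are independent, and $X$ has law $P_\mu$.

Averaged over the choice of sublists, the $m$ chosen positions form a uniform tuple of distinct positions. So the law of $X$ given the whole list is within $\binom m2/D\le(m-1)^2/D$ of $P_{\hat\mu_D}$. By lemma 5.1 and concavity,
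$$h_D(\mu)\ge H(X\mid S_1,\dots,S_m)-\frac{3\ell(m-1)}{\sqrt D}.$$

It remains to bound $I(X;S_1,\dots,S_m)$. The list $S_i$ is independent of the other lists and of $W_{-i}$. Given $W_{-i}$, the other lists are independent of $(X,S_i)$. Hence
$$I(X;S_1,\dots,S_m)=\sum_iI(X;S_i\mid S_1,\dots,S_{i-1})\le\sum_iI(X;S_i\mid W_{-i}).$$

Write $S_i=(V_1,\dots,V_{D'})$. By symmetry we may take $W_i=V_1$, and then
$$I(X;S_i\mid W_{-i})=\mathbf E\log\left(\frac1{D'}\sum_{j=1}^{D'}\frac{K(X\mid V_j,W_{-i})}{P_\mu(X\mid W_{-i})}\right).$$
The first summand is $2^{\iota_i}$. Given $X$ and $W_1,\dots,W_m$, each of the others has mean 1. By Jensen's inequality the expression is at most $\mathbf E\log(1+2^{\iota_i}/D')$. ∎

### 5.5 Proof of proposition 3.3

We first treat a single variable.

**Lemma 5.4:** *Let $M:[q]\to[0,\infty)$ have mean 1 under $\mu_i$, and let $T=\sum_w\tilde\mu_i(w)M(w)^{1/\alpha}$. Then $\mathbf E\log T\ge-5\eta/\alpha$.*

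**Proof:** The uniform part of $\tilde\mu_i$ gives $T\ge\frac\eta q(\max M)^{1/\alpha}$. Since $\max M\ge1$, we always have $\log T\ge-\Lambda$. If $\max M\ge(q/\eta)^\alpha$, then $T\ge1$ and we are done.

Otherwise, $\bar M=\sum_w\hat\mu_i(w)M(w)$ is an average of $B$ independent variables in $[0,(q/\eta)^\alpha]$ with mean 1. By Chernoff's bound and the choice of $B$, we have $\Pr[\bar M<1-\eta]\le\eta/\Lambda$. When $\bar M\ge1-\eta$, Jensen's inequality gives
$$T\ge(1-\eta)\bar M^{1/\alpha}\ge(1-\eta)^{2/\alpha}\ge2^{-4\eta/\alpha}.$$
So $\mathbf E\log T\ge-4\eta/\alpha-\eta\ge-5\eta/\alpha$. ∎

We prove the proposition by induction on the depth $m$. For a leaf, $P_{f,\tilde\mu}(x)=P_{f,\mu}(x)\le1$, and the claim holds because $\alpha\le1$.

Suppose that the root reads variable $i$. For each answer $w$, let $p_w$ and $\tilde p_w$ be the probabilities that the subtree below $w$ outputs $x$, under $\mu$ and $\tilde\mu$ respectively. The subtrees do not read variable $i$, so the $\tilde p_w$ are independent of $\tilde\mu_i$.

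The function $z\mapsto\log\sum_w\tilde\mu_i(w)2^{z_w}$ is convex. By Jensen's inequality and the induction hypothesis,
$$\mathbf E\big[\log P_{f,\tilde\mu}(x)\mid\tilde\mu_i\big]\ge\log\sum_{w:\,p_w>0}\tilde\mu_i(w)\,2^{\mathbf E\log\tilde p_w}\ge\log\sum_w\tilde\mu_i(w)\,p_w^{1/\alpha}-\frac{5\eta(m-1)}\alpha .$$
Apply lemma 5.4 with $M(w)=p_w/P_{f,\mu}(x)$. This gives
$$\mathbf E\log P_{f,\tilde\mu}(x)\ge\frac1\alpha\big(\log P_{f,\mu}(x)-5\eta m\big),$$
which is the claim. ∎
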